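# Truncated Hypervolume Scalarizations and the Complexity of Many-Objective Black Box Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Random scalarization attacks a problem with $k$ objectives by solving single-objective problems drawn at random. Its known hypervolume guarantees need a number of draws exponential in $k$. We determine how many draws it takes to match the hypervolume of the best $m$ points of an arbitrary Pareto frontier. At fixed accuracy and for large $m$, the answer is $(2+k/\ln m)^{\Theta(\ln m)}$, and it is $k^{(1+o(1))\ln m}$ when $\ln m=k^{o(1)}$. For every fixed $m$, polynomially many draws suffice.

For normalized objectives, the sharp bound is attained by adding one convex constraint to the hypervolume scalarization of Golovin and Zhang, which otherwise needs $e^{\Omega(k)}$ draws even for $m=1$. The guarantee extends to Bayesian optimization with Upper Confidence Bound or Thompson Sampling. The matching lower bound holds for arbitrary scalarizations used in few rounds. It also holds for fully adaptive quasi-concave scalarizations, even on convex problems. The main tool is a volume inequality for unions of boxes.

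## 1 Introduction

Many design and learning problems ask for good values of several objectives $F(x)=(f_1(x),\dots,f_k(x))$ at once. The answer is a set of trade-offs, usually scored by the *hypervolume indicator* [ZT99], the volume of the region that the set dominates. Most solvers handle only one objective. Scalarization bridges this gap: one chooses functions $s:\mathbb R^k\to\mathbb R$, maximizes each $s(F(x))$, and collects the maximizers [Kno06, ZL07, PKP19]. If the functions are drawn independently at random, the subproblems can run in parallel, with any solver.

Golovin and Zhang [GZ20] tied this method to the hypervolume. They showed that the hypervolume of a set is proportional to the expected maximum of $\min_i(y_i/\lambda_i)^k$ over the set, for a random direction $\lambda$ (see also [DZ19]). They sought guarantees polynomial in $k$, and they left open the problem of quantifying the power of random scalarization as a general reduction.

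Their own general reduction uses a number of scalarizations exponential in $k^2$. Their $\widetilde O(\sqrt T)$ bound for Bayesian optimization passes from scalarized regret to hypervolume regret by treating the point $x_t$ as independent of the weight $\lambda_t$ that selected it (proof of Theorem 8 there). This step cannot be free. Zhang [Zha24] gave frontiers on which any $T$ points miss $\Omega(T^{-1/(k-1)})$ of the hypervolume, and proved an upper bound of $O(T^{-1/(k+1)})$ for random hypervolume scalarizations.

Such rates say little when $k$ is large, and the lower bound comes from frontiers that no small set can represent. A benchmark that does distinguish between methods is $\mathcal{HV}^*_m$, the largest hypervolume of $m$ feasible points [ABBZ09]. Whenever $m$ points can represent the frontier, matching $\mathcal{HV}^*_m$ means approximating the whole frontier.

By submodularity [NWF78], about $m\ln(1/\epsilon)$ successive maximizations of the hypervolume improvement reach $(1-\epsilon)\mathcal{HV}^*_m$. Recent regret bounds against this benchmark use greedy selection [GCLL26] or optimize all $m$ points jointly [WBP26]. These subproblems are coupled, and they can be non-convex when the original problem is convex. For general $m$, we know of no earlier bound subexponential in $k$, either for independent draws or for scalarizations that preserve convexity.

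### 1.1 Our contributions

We study the *truncated hypervolume scalarization*
$$s_{\lambda,v}(y)=\min_i\,(y_i/\lambda_i)^k\cdot\mathbf 1\Big[\prod_i y_i\ge v\Big].$$
Its superlevel sets are convex. The truncation excludes points that dominate little volume. A solver could still return points that dominate almost the same region again and again. Our main lemma limits how often this can happen.

**Lemma 1 (Small Halo: Informal Restatement of Lemma 7).** *Let $C\subseteq[0,1]^k$. Consider all boxes $[0,y]$ of volume at least $v$ whose part outside $C$ has volume at most $(k/\epsilon)^{-O(\ln(1/(v\epsilon)))}$. Together they cover volume at most $\epsilon$ outside $C$.*

The lemma supplies the step from scalarized regret to hypervolume regret.

**Theorem 2 (Upper Bound: Informal Restatement of Theorems 8–10).** *Fix $\epsilon$. For any objectives with values in $[0,1]$, the maximizers of $O(k)^{\ln m+O(1+\sqrt{\ln m})}$ independent truncated scalarizations have expected hypervolume at least $\mathcal{HV}^*_m-\epsilon$. A variant without parameters or normalization gives $(1-\epsilon)\mathcal{HV}^*_m$.*

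The exponent $\ln m$ is optimal, including its leading constant, even among much stronger algorithms.

**Theorem 3 (Lower Bound: Informal Restatement of Theorem 12).** *Let $m\to\infty$ with $\ln m=k^{o(1)}$. Any constant fraction of $\mathcal{HV}^*_m$ requires $k^{(1-o(1))\ln m}$ scalarizations if they are quasi-concave, even with full adaptivity and on convex problems. The same holds for arbitrary scalarizations chosen in $\min(m,k)^{o(1)}$ rounds.*

In summary, we obtain:

- The complexity of random scalarization for all $k\ge2$ and all large $m$, with a sharp exponent when $\ln m=k^{o(1)}$.
- The same sharp exponent for convex problems, where adaptively chosen convex subproblems cannot improve on independent draws.
- Regret bounds for Bayesian optimization in which the costs of covering the frontier and of learning the objectives add.
- Lower bounds, already for $m=1$, of $e^{\Omega(k)}$ for the untruncated scalarization and $e^{\Omega(\sqrt k)}$ for all adaptive Chebyshev-type methods.

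## 2 Preliminaries

Vectors are compared coordinatewise, objectives are maximized, and the reference point is the origin. We write $|A|$ for Lebesgue measure and $\#A$ for cardinality. A *box* is a set $[0,y]=\prod_i[0,y_i]$, and $\operatorname{vol}(y)=\prod_iy_i$. For $Y\subseteq\mathbb R^k_+$, let $D(Y)=\bigcup_{y\in Y}[0,y]$. Every union of boxes is measurable, since its boundary is a null set.

**Definition 4.** The *hypervolume* of $Y$ is $\mathcal{HV}(Y)=|D(Y)|$. For a compact feasible set $Y=F(\mathcal X)$, let
$$\mathcal{HV}^*_m=\max\{\mathcal{HV}(S):S\subseteq Y,\ \#S\le m\}.$$

Put $Y^{\ge v}=\{y\in Y:\operatorname{vol}(y)\ge v\}$. Deleting the points of volume below $v$ from an optimal set gives
$$\mathcal{HV}(Y^{\ge v})\ge\mathcal{HV}^*_m-mv.\tag{1}$$

A *call* submits an upper semicontinuous function $s$ and receives a maximizer of $s$ over $Y$. The first $T$ answers form $Y_T=\{y^{(1)},\dots,y^{(T)}\}$. An algorithm uses $r$ *rounds* if its calls come in $r$ batches, each depending only on its randomness and the answers to earlier batches. A function is *quasi-concave* if its superlevel sets are convex. The linear, Chebyshev, augmented Chebyshev and hypervolume scalarizations all have this property. Our upper bounds hold for every tie-breaking rule. In the lower bounds, the rule is part of the instance.

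For $m\ge1$ and $0<\epsilon\le1/2$, we use throughout
$$p=\Big(\sqrt{\ln(8m/\epsilon)}+\sqrt{\ln(8/\epsilon)}\Big)^2,\qquad N=\frac{4m}{\epsilon}\Big(\frac{16k}{\epsilon}\Big)^{p}.\tag{2}$$
For fixed $\epsilon$ and $m,k\to\infty$, we have $N=k^{(1+o(1))\ln m}$.

### 2.1 Scalarization with Bayesian Optimization

We use the procedure of [PKP19, GZ20]. Objective values, confidence bounds and posterior samples are clipped to $[0,1]$ before they are scalarized or scored.

> **Algorithm 1.** For $t=1,\dots,T$: draw a fresh scalarization $s_t$, choose $x_t\in\arg\max_x s_t(A_t(x))$, observe $F(x_t)$ with noise, and update the model. Set $y^{(t)}=F(x_t)$.

For Upper Confidence Bound (UCB), $A_t$ is the vector $U_t$ of upper confidence bounds. For Thompson Sampling (TS), $F$ is drawn from a known prior, $A_t$ is a posterior sample, and ties are broken by a fixed rule. We need one property of the model.

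**(C)** There are functions $L_t\le U_t$ from $\mathcal X$ to $[0,1]^k$, determined by the first $t-1$ observations. With probability at least $1-\beta$, we have $L_t\le F\le U_t$ for all $t\le T$. Moreover, $\sum_{t\le T}\|U_t(x_t)-L_t(x_t)\|_\infty^2\le W_T$ always.

For example, let $\mathcal X$ be finite, and give the objectives independent Gaussian process priors with a common bounded kernel and fixed Gaussian noise. Then [SKKS10, Lemmas 5.1–5.4] and a union bound give (C) with $W_T=O(\gamma_T\ln(kT\,\#\mathcal X/\beta))$, where $\gamma_T$ is the maximum information gain.

## 3 Truncated Hypervolume Scalarization

Let $\mathcal D$ be the following law of $\lambda$: one uniformly chosen coordinate equals $1$, and the others are independent and uniform on $(0,1)$. Then $0\le s_{\lambda,v}\le1$ on $[0,1]^k$. The first lemma is the identity of [GZ20], with the sphere replaced by the boundary of the cube. All omitted proofs are in Appendix A.

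**Lemma 5 (Hypervolume as Truncated Scalarization).** *For nonempty $Y\subseteq\mathbb R_+^k$ and $v\ge0$,*
$$\mathbb E_{\lambda\sim\mathcal D}\Big[\sup_{y\in Y}s_{\lambda,v}(y)\Big]=\mathcal{HV}(Y^{\ge v}).$$

This identity concerns the values of the maxima. To control the volume dominated by finitely many maximizers, we need to know how boxes overlap. A *$\delta$-grid* is a set $\prod_i\{c_ie^{\delta n}:n\in\mathbb Z\}$ with all $c_i>0$. Its *grid boxes* are the boxes $[0,y]$ with $y$ in the grid.

**Lemma 6 (New-Volume Inequality).** *Let $0<\delta\le1/8$, $0<\tau\le1$ and $K=(1/\tau+1/2)\ln(2/\delta)$. Let $B_1,\dots,B_n$ be boxes of one $\delta$-grid, with union $V$, and put $P_j=B_j\setminus\bigcup_{i<j}B_i$. Then*
$$\sum_{j=1}^n|B_j|^{1+\tau}\left(\frac{|P_j|}{|B_j|}\right)^{1-1/K}\le|V|^{1+\tau}.$$

The dimension does not appear. Because the exponent $1-1/K$ is below one, large boxes that each add a tiny new fraction cannot together account for much of $V$. The next lemma makes this quantitative.

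**Lemma 7 (Small Halo).** *Let $H>0$, and let $C\subseteq\mathbb R^k_+$ be measurable with $|C|\le H$. Let $\widehat C$ be the union of $C$ and all boxes $B$ satisfying*
$$|B|\ge\frac{\epsilon H}{2m},\qquad|B\setminus C|\le\frac HN.$$
*Then $|\widehat C|\le|C|+\epsilon H$.*

In harmonic analysis, such bounds are called Solyanik estimates. For general axis-parallel rectangles, they require the uncovered fraction of each rectangle to be of order $\epsilon^k$ [HP14].

Lemma 7 is also a continuous relative of DNF sparsification [GMR13, LZ19, LWZ20]. Those results assume small width, whereas a box of volume $1/2$ can constrain all $k$ coordinates. From [LZ19, LWZ20] we take the idea of assigning each point to the first term that covers it and bounding a sum of fractional powers of the resulting masses. One step of our proof extends the classical comparison of increasing events under two product measures [Gri99, Theorem 2.38].

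## 4 Hypervolume Regret Bounds

We first show that high scalarized values force high hypervolume. The point $y^{(t)}$ may depend on $\lambda_t$ in any way.

**Theorem 8.** *Let $v=\epsilon/m$. Let $y^{(1)},\dots,y^{(T)}$ be random points of $[0,1]^k$, and let each $\lambda_t\sim\mathcal D$ be independent of $(y^{(1)},\dots,y^{(t-1)})$. Then*
$$\mathbb E\,\mathcal{HV}(Y_T)\ge\frac1T\sum_{t=1}^T\mathbb E\,s_{\lambda_t,v}(y^{(t)})-\epsilon-\frac NT.\tag{3}$$
*In particular, let $Y\subseteq[0,1]^k$, and suppose a single-objective solver maximizes $T$ independent draws of $s_{\lambda,v}$ over $Y$, each with expected error at most $\epsilon'$. Then*
$$\mathbb E\,\mathcal{HV}(Y_T)\ge\mathcal{HV}^*_m-2\epsilon-\epsilon'-N/T.$$

*Proof.* Let $C_t=D(Y_t)$, with $C_0=\emptyset$, and form $\widehat C_t$ with $H=1$. Call step $t$ *productive* if $|C_t|>|C_{t-1}|+1/N$. There are at most $N$ productive steps. In every other step, either $\operatorname{vol}(y^{(t)})<v$ or $y^{(t)}\in\widehat C_{t-1}$. Hence, with $\sup\emptyset=0$,
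$$s_{\lambda_t,v}(y^{(t)})\le\mathbf 1[t\text{ is productive}]+\sup_{y\in\widehat C_{t-1}}s_{\lambda_t,0}(y).$$
The set $\widehat C_{t-1}$ is a union of boxes and is independent of $\lambda_t$. By Lemmas 5 and 7, the supremum has expectation $\mathbb E|\widehat C_{t-1}|\le\mathbb E|C_T|+\epsilon$. Averaging over $t$ proves (3). The last claim follows from Lemma 5 and (1). ∎

In Bayesian optimization, all scalarizations share one model. The number of scalarizations is then added to the statistical cost, whereas separate runs of a solver would multiply the two.

**Theorem 9.** *Assume (C). Run Algorithm 1 with UCB or TS, using $s_t=s_{\lambda_t,\epsilon/m}$ and $\lambda_t\sim\mathcal D$. Then*
$$\mathbb E\big[\mathcal{HV}^*_m-\mathcal{HV}(Y_T)\big]\le3\epsilon+2\beta+\frac{N+k^2W_T/\epsilon^2}{T}.$$

*Proof.* Let $x_t^*$ maximize $s_t(F(x))$, with the tie-breaking rule of the algorithm. By (1), Lemma 5 and (C),
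$$\mathbb E\,\mathcal{HV}_m^*-\epsilon\le\mathbb E\,s_t(F(x_t^*))\le\mathbb E\,s_t(U_t(x_t^*))+\beta\le\mathbb E\,s_t(U_t(x_t))+\beta.$$
For UCB, the last step holds by the choice of $x_t$. For TS, it holds because $x_t$ and $x_t^*$ have the same law given the history and $\lambda_t$, as in [RV14].

Let $\tilde y^{(t)}=\min(F(x_t)+(\epsilon/k)\mathbf 1,\mathbf 1)$. If the confidence bounds are valid, then $U_t(x_t)\le\tilde y^{(t)}$ unless $\|U_t(x_t)-L_t(x_t)\|_\infty>\epsilon/k$. The exception occurs at most $k^2W_T/\epsilon^2$ times. Therefore
$$\frac1T\sum_t\mathbb E\,s_t(\tilde y^{(t)})\ge\mathbb E\,\mathcal{HV}_m^*-\epsilon-2\beta-\frac{k^2W_T}{\epsilon^2T}.$$
Apply (3) to the set $\tilde Y_T$ of these points. It remains to check that $\mathcal{HV}(\tilde Y_T)\le\mathcal{HV}(Y_T)+\epsilon$. The points of the cube with some coordinate below $\epsilon/k$ have volume at most $\epsilon$. Translation by $-(\epsilon/k)\mathbf 1$ maps the rest of $D(\tilde Y_T)$ into $D(Y_T)$. ∎

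An additive error is uninformative when all hypervolumes are tiny. For a relative guarantee, we randomize the truncation and replace the random direction by min-wise hashing [Bro97]. Draw independently:

- a width $w$, equal to $2^j$ with probability $2^{-j}$ for $j\ge1$;
- a shift $\xi$, uniform on $[0,1)$;
- a unit-intensity Poisson process of pairs $(q,t)\in\mathbb R_+^k\times\mathbb R_+$.

Let $\operatorname{arr}(y)$ be the least $t$ among the pairs with $q\le y$. Define
$$s(y)=\Big\lfloor\xi+\frac{\ln\operatorname{vol}(y)}w\Big\rfloor+e^{-\operatorname{arr}(y)},\tag{4}$$
with $s(y)=-\infty$ if $\operatorname{vol}(y)=0$. This function is monotone and upper semicontinuous, and its law depends only on $k$.

**Theorem 10.** *There is an absolute constant $c$ such that the following holds for every compact $Y\subseteq\mathbb R_+^k$, every $m\ge1$ and every $\epsilon\in(0,1/2]$. Let $Y_T$ consist of maximizers of $T$ independent draws of (4), and put $\ell=\ln(4m/\epsilon)$. If*
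$$T\ge\min\big\{12N\ell^2/\epsilon,\ (2+k/\ell)^{c\ell}\big\},$$
*then $\mathbb E\min\{\mathcal{HV}(Y_T),\mathcal{HV}^*_m\}\ge(1-3\epsilon)\mathcal{HV}^*_m$.*

The function (4) is not quasi-concave. On convex problems, a random walk can replace it.

**Corollary 11.** *For compact convex $Y\subseteq\mathbb R^k_+$, a randomized algorithm with $N\cdot\operatorname{poly}(k,\ln m,1/\epsilon)$ adaptive quasi-concave calls attains $\mathbb E\,\mathcal{HV}(Y_T)\ge(1-4\epsilon)\mathcal{HV}^*_m$.*

## 5 Lower Bounds

Say that an algorithm *$\alpha$-fails* on $Y\subseteq[0,1]^k$ if $\mathcal{HV}^*_m\ge1-\alpha$ but $\mathbb E\,\mathcal{HV}(Y_T)\le\alpha$. For small $\alpha$, this rules out both additive and relative guarantees.

**Theorem 12.** *For every $\alpha\in(0,1)$ there is $c_\alpha$ such that the following hold for all $m\ge c_\alpha$ and all randomized algorithms.*

*(a) Let $k\ge c_\alpha\ln m$. A fully adaptive algorithm making at most $(k/\ln m)^{(1-\alpha)\ln m}$ quasi-concave calls $\alpha$-fails on some compact convex set.*

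*(b) Let $1\le r\le m$ and $k\ge c_\alpha r^2\ln m$. An algorithm making at most*
$$\Big(\frac k{r^2\ln m}\Big)^{(\sqrt{\ln m}-\sqrt{\ln r})^2-\alpha\ln m}$$
*arbitrary calls in $r$ rounds $\alpha$-fails on some finite set.*

Monotonicity is not assumed, so part (a) also covers projection onto $Y$. Part (b) shows that the sequential nature of the greedy method is almost necessary: for $k\ge m^3$, even $m^{0.99}$ rounds require $k^{\Omega(\ln m)}$ calls.

Both proofs hide $m$ random points behind decoys. The decoys win almost every call, but each of them covers little new volume. Hiding points behind a convex body is familiar from [BGK+98], and revealing one layer per round from [BS18].

Without truncation, Chebyshev-type scalarizations are far from these bounds.

**Proposition 13.** *Let $\alpha\in(0,1)$. For each algorithm below, there is a compact $Y\subseteq[0,1]^k$ with $\mathcal{HV}_1^*\ge1-\alpha$ on which the stated bound holds.*

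*(a) For $T$ hypervolume scalarizations with weights uniform on the positive unit sphere, $\mathbb E\,\mathcal{HV}(Y_T)\le3Te^{-c'k}$, where $c'>0$ is absolute.*

*(b) For any $T$ adaptive calls of the form $\min_i\phi_i(y_i)$ with nondecreasing $\phi_i$, $\mathbb E\,\mathcal{HV}(Y_T)\le4Te^{-\sqrt{\alpha k/8}}$.*

We can now state the complexity of random scalarization. Let $T^*(k,m)$ be the least number of calls with which a randomized one-round algorithm attains $\mathbb E\,\mathcal{HV}(Y_T)\ge\frac12\mathcal{HV}^*_m$ on every compact $Y\subseteq[0,1]^k$. Any other constant in $(0,1)$ gives the same result.

**Corollary 14.** *Uniformly over $k\ge2$ and sufficiently large $m$,*
$$\ln T^*(k,m)=\Theta\big(\ln m\cdot\ln(2+k/\ln m)\big).$$
*If $m\to\infty$ and $\ln m=k^{o(1)}$, then $T^*(k,m)=k^{(1+o(1))\ln m}$.*

*Proof.* Both upper bounds follow from Theorem 10 with $\epsilon=1/6$. When $k/\ln m$ is large, both lower bounds follow from Theorem 12(b) with $r=1$. When $k=O(\ln m)$, take the points $(2^{-j},2^{j-m},1,\dots,1)$ for $1\le j\le m$. Each has volume $2^{-m}$, and together they dominate volume at least $m2^{-m}/2$. Hence $T^*\ge m/4$. ∎

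## 6 Conclusion

Matching the best $m$ points by random scalarization costs about $k^{\ln m}$ single-objective problems. One convex constraint on the hypervolume scalarization attains this cost. Improving the exponent requires both many sequential rounds and subproblems that are not quasi-concave.

Our guarantees concern the full returned set, which has more than $m$ points. The constants in (2) are large, and we have not tested the method empirically. The optimal dependence on $\epsilon$ remains open. So do the leading constant when $\ln m$ is a power of $k$ and the exact trade-off between rounds and calls.

## A Missing Proofs

### Proof of Lemma 5 (Hypervolume as Truncated Scalarization)

If $Y^{\ge v}$ is empty, both sides vanish. Otherwise the ray $\{r\lambda:r\ge0\}$ leaves $D(Y^{\ge v})$ at $R(\lambda)=\sup_{y\in Y^{\ge v}}\min_iy_i/\lambda_i$. On the cone where coordinate $j$ is largest, write $z=r\lambda$ with $\lambda_j=1$. Then $dz=r^{k-1}dr\,d\lambda$, so this cone contributes $\frac1k\int R(\lambda)^kd\lambda$. Sum over $j$. ∎

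### Proof of Lemma 6 (New-Volume Inequality)

Put $\theta=1-1/K\in(0,1)$. Let $\mu_1$ have density $(1+\tau)t^\tau$ on $\mathbb R_+$, and let $\mu=\mu_1^{\otimes k}$. Every box satisfies $\mu(B)=|B|^{1+\tau}$. The sets $P_j$ partition $V$, so it suffices to prove
$$\mu(V)\le|V|^{1+\tau}\qquad\text{and}\qquad\frac{\mu(P_j)}{\mu(B_j)}\ge\Big(\frac{|P_j|}{|B_j|}\Big)^\theta.\tag{5}$$

*The first inequality.* We induct on $k$, with equality for $k=1$. Let $f(t)$ be the $(k-1)$-dimensional volume of the slice of $V$ at $z_k=t$. Since $f$ is nonincreasing, $tf(t)\le\int_0^tf$. Each slice is a union of boxes, so
$$\mu(V)\le\int_0^\infty(1+\tau)t^\tau f(t)^{1+\tau}dt\le\int_0^\infty(1+\tau)\Big(\int_0^tf\Big)^\tau f(t)\,dt=|V|^{1+\tau}.$$

*A scalar estimate.* Let $x_0=1-e^{-\delta}$. We claim that
$$x^\theta\le1-(1-x)^{1+\tau}\qquad\text{for }x_0\le x\le1.\tag{6}$$
Since $(1-x)^\tau\le1-\tau x$, the right side is at least $x(1+\tau(1-x))$. It therefore suffices that $K^{-1}\ln x+\ln(1+\tau(1-x))\ge0$. This function is concave and vanishes at $1$, so we need only check $x=x_0$. Using $1/\ln(1+u)\le1/u+1/2$ and $x_0\ge\delta e^{-\delta}$,
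$$\frac{\ln(1/x_0)}{\ln(1+\tau e^{-\delta})}\le e^\delta\big(\ln(1/\delta)+\delta\big)\Big(\frac1\tau+\frac12\Big)\le K.$$
The last step holds because $(e^\delta-1)\ln(1/\delta)+\delta e^\delta\le\delta e^\delta(1+\ln(1/\delta))<\ln2$ for $\delta\le1/8$.

*The second inequality.* Rescale the coordinates so that $B_j=[0,1]^k$. This changes neither ratio. Ignoring the coordinate hyperplanes, $P_j$ is upward closed in the cube. It is also a union of cells, each a product of intervals $(e^{-\delta(n+1)},e^{-\delta n}]$. We show by induction on $k$ that every such set $P$ has $\mu(P)\ge|P|^\theta$. The case $k=0$ is trivial.

Let $P_t$ be the slice at $z_k=t$, and put $g(t)=|P_t|^\theta$. This function is nondecreasing and constant on each of the intervals above. Hence $g=\sum_nc_n\mathbf 1_{I_n}$, where $c_n\ge0$, $I_n=(e^{-\delta n},1]$ and $n\in\{1,2,\dots,\infty\}$. Each $I_n$ has length at least $x_0$. Minkowski's inequality in $L^{1/\theta}$, then (6), then the induction hypothesis give
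$$|P|^\theta=\Big(\int_0^1g^{1/\theta}\Big)^\theta\le\sum_nc_n|I_n|^\theta\le\sum_nc_n\mu_1(I_n)=\int_0^1g\,d\mu_1\le\mu(P).\qquad∎$$

### Proof of Lemma 7 (Small Halo)

We begin with a version for grid boxes.

**Lemma 15.** *Let $0<\delta\le1/8$, $a\ge b\ge\ln8$ and $\eta=(\delta/2)^{(\sqrt a+\sqrt b)^2}$. Let $H>0$ and $|C|\le H$. Let $G$ be the union of all boxes $B$ of a given $\delta$-grid with $|B|\ge2e^{-a}H$ and $|B\setminus C|\le\eta|B|$. Then $|G\setminus C|\le4e^{-b}H$. In particular, $|G|\le2H$.*

*Proof.* Suppose not. Enumerate these boxes, and take the least $n$ for which $V=B_1\cup\dots\cup B_n$ has $|V\setminus C|>4e^{-b}H$. Each box satisfies $|B\setminus C|\le\frac\eta{1-\eta}|C|\le H/2$. By minimality, $|V|\le2H$. Consequently $|B_j|\ge e^{-a}|V|$ for all $j$.

Use Lemma 6 with $\tau=\sqrt{b/a}$, and put $\zeta=e^b\eta$ and $u_j=|P_j|/|B_j|$. Since $\ln(2/\delta)\ge2$,
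$$\ln\frac1\zeta\ge\Big(a+2\sqrt{ab}+\frac b2\Big)\ln\frac2\delta\ge\Big(a+\frac32\sqrt{ab}+\frac b2\Big)\ln\frac2\delta=K(\tau a+b).$$

If $u_j\ge\zeta$, then $|P_j\setminus C|\le\eta|B_j|\le e^{-b}|P_j|$. These indices contribute at most $e^{-b}|V|$ to $|V\setminus C|$.

If $u_j<\zeta$, then
$$|P_j|\le\zeta^{1/K}|B_j|u_j^{1-1/K}\le\zeta^{1/K}e^{\tau a}|V|^{-\tau}\,|B_j|^{1+\tau}u_j^{1-1/K}.$$
By Lemma 6, these indices contribute at most $\zeta^{1/K}e^{\tau a}|V|\le e^{-b}|V|$.

Thus $|V\setminus C|\le2e^{-b}|V|\le4e^{-b}H$, a contradiction. ∎

To prove Lemma 7, take $\delta=\epsilon/(8k)$, $a=\ln(8m/\epsilon)$ and $b=\ln(8/\epsilon)$. Then $1/N=\eta\epsilon/(4m)$. Given a box $B$ as in Lemma 7, round its corner down to a fixed $\delta$-grid. The resulting box satisfies $B'\subseteq B\subseteq e^\delta B'$. Hence
$$|B'|\ge|B|/2\ge\frac{\epsilon H}{4m}=2e^{-a}H,\qquad|B'\setminus C|\le H/N\le\eta|B'|.$$
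So $\widehat C\subseteq C\cup e^\delta G$. Since $G\subseteq e^\delta G$ and $e^{k\delta}-1\le\epsilon/4$,
$$|\widehat C|\le|C|+|G\setminus C|+(e^{k\delta}-1)|G|\le|C|+\epsilon H/2+\epsilon H/2.\qquad∎$$

### Proof of Theorem 10 (Relative Guarantee)

Let $H=\mathcal{HV}^*_m$, which we may assume is positive. Let $v_{\max}=\max_Y\operatorname{vol}$, so that $H/m\le v_{\max}\le H$. Put $C_t=D(Y_t)$.

*One draw.* The points of $Y$ that maximize the first term of (4) form a set $Y^{\ge v}$. Given $w$, the quantity $\ln(v_{\max}/v)$ is uniform on $[0,w)$. The second term of (4) lies in $(0,1)$. Hence every maximizer of $s$ belongs to $Y^{\ge v}$ and dominates the earliest Poisson point $q$ in $D(Y^{\ge v})$. Given $v$, the point $q$ is uniform in that set.

Call the draw *calibrated* if $\epsilon H/(2m)\le v\le\epsilon H/m$. This requires $\ln(v_{\max}/v)$ to lie in an interval of length $\ln2$ inside $[0,\ell]$. Let $w_0\le2\ell$ be the least power of two that is at least $\ell$. Then $w=w_0$ with probability $1/w_0$. So a draw is calibrated with probability at least $(\ln2)/w_0^2\ge1/(6\ell^2)$. For a calibrated draw, (1) gives $|D(Y^{\ge v})|\ge(1-\epsilon)H$.

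*The first bound.* Suppose $|C_{t-1}|\le(1-2\epsilon)H$ and draw $t$ is calibrated. By Lemma 7, the conditional probability that $q\notin\widehat C_{t-1}$ is at least
$$1-\frac{|C_{t-1}|+\epsilon H}{(1-\epsilon)H}\ge1-2\epsilon-\frac{|C_{t-1}|}H.$$
The returned box contains $q$ and has volume at least $\epsilon H/(2m)$. On this event it therefore adds volume more than $H/N$. While $|C_{t-1}|\le H$, that can happen at most $N+1\le2N$ times. Since $|C_t|$ is nondecreasing,
$$\frac T{6\ell^2}\,\mathbb E\Big(1-2\epsilon-\frac{|C_T|}H\Big)_+\le2N.\tag{7}$$
This proves the claim for $T\ge12N\ell^2/\epsilon$.

*The second bound.* We use a coarser grid with a random shift. Put
$$\delta=\min(1/8,\ell/k),\qquad N'=e^{2\ell}(2/\delta)^{24\ell}.$$
Fix $C=C_{t-1}$ with $|C|\le(1-2\epsilon)H$. Let $Q$ be the union of all boxes with $|B|\ge\epsilon H/(2m)=2e^{-\ell}H$ and $|B\setminus C|\le H/N'$.

Choose a $\delta$-grid with the $\ln c_i$ independent and uniform on $[0,\delta)$. Let $G$ be the union of these boxes after rounding down to the grid. Rounding loses a volume factor of at most $e^{k\delta}\le e^\ell$. So Lemma 15 applies with $a=b=6\ell$, and for every shift it gives
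$$|G\setminus C|\le4e^{-6\ell}H\le e^{-5\ell}H,\qquad|Q|\le e^\ell|G|\le2e^\ell H.$$

Take an optimal set of $m$ points, delete those of volume below $\epsilon H/m$, and let $E$ be the region dominated by the rest. Then $|E\setminus C|\ge\epsilon H$.

Rounding a positive vector $z$ *up* to the grid gives a point distributed as $ze^u=(z_ie^{u_i})_i$, with $u$ uniform on $[0,\delta]^k$. If the rounded point lies in $Q$, then $z\in G$. Also, for fixed $u$, the map $z\mapsto ze^u$ does not decrease volume. Writing $\varphi(z)=\Pr(ze^u\in E)$, we obtain
$$\int_{E\setminus C}\varphi\le\mathbb E|G\setminus C|+|E\setminus Q|\le e^{-5\ell}H+|E\setminus Q|.\tag{8}$$

Now let $z$ be uniform in one of the boxes $[0,y]$ that form $E$. The variables $X_i=\ln(y_i/z_i)$ are independent standard exponentials, and $\varphi(z)\ge\prod_i\min(1,X_i/\delta)$. Moreover,
$$\mathbb E\max(1,\delta/X_i)^{1/2}\le1+\int_0^\delta\big(\sqrt{\delta/x}-1\big)dx=1+\delta.$$
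So $\mathbb E\,\varphi(z)^{-1/2}\le e^\ell$, and Markov's inequality gives $\Pr(\varphi(z)<e^{-4\ell})\le e^{-\ell}$. Summing over the boxes, $\varphi<e^{-4\ell}$ on a part of $E$ of volume at most $mHe^{-\ell}=\epsilon H/4$. The left side of (8) is therefore at least $\frac34\epsilon He^{-4\ell}\ge3e^{-5\ell}H$. Hence $|E\setminus Q|\ge2e^{-5\ell}H$.

For a calibrated draw, $E\subseteq D(Y^{\ge v})$. Thus $q\notin Q$ with probability at least
$$\frac{|E\setminus Q|}{|E\setminus Q|+|Q|}\ge\tfrac12e^{-6\ell}.$$
In that case the returned box adds more than $H/N'$. Counting as in (7),
$$\Pr\big(|C_T|\le(1-2\epsilon)H\big)\le24\ell^2e^{6\ell}N'/T.$$
Since $2/\delta\le(2+k/\ell)^4$ and $1/\epsilon\le e^\ell$, this is at most $\epsilon$ once $T\ge(2+k/\ell)^{c\ell}$. ∎

### Proof of Corollary 11 (Convex Problems)

We use the following sampling theorem [DFK91, LV06]. Suppose a convex body in $\mathbb R^k$ has a membership oracle, and known inner and outer balls whose radii have ratio $\operatorname{poly}(k)$. Then $\operatorname{poly}(k,1/\epsilon)$ queries produce a point within total variation distance $\epsilon$ of uniform.

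One call to the quasi-concave function $\operatorname{vol}$ gives $v_{\max}$, which we may assume is positive. At least one of the values $v=2^{-j}\epsilon v_{\max}$, for $0\le j\le\lceil\log_2m\rceil$, is calibrated. We do the following for each of them.

The body $D(Y^{\ge v})$ is convex. One call to $\mathbf 1[y\ge q,\ \operatorname{vol}(y)\ge v]$ decides whether $q\ge0$ belongs to it, and if so returns a point of $Y^{\ge v}$ above $q$. The $k$ calls $y_i\mathbf 1[\operatorname{vol}(y)\ge v]$ give the extent of the body along each axis. After rescaling, it lies between the standard simplex and the unit cube, so the sampling theorem applies.

Draw $\lceil2N/\epsilon\rceil$ independent samples, and keep a dominating point for each. Let $C$ be the region these points dominate. For a calibrated $v$, the argument for (7) loses $\epsilon$ in each conditional probability and has no factor $6\ell^2$. It gives $\mathbb E(1-3\epsilon-|C|/H)_+\le\epsilon$. ∎

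### Proof of Theorem 12 (Lower Bounds)

In part (a), set $r=1$ in the formulas below. Put
$$\sigma=\frac\alpha{12},\quad A=\ln m,\quad A_r=(\sqrt A-\sqrt{\ln r})^2,\quad\rho=\frac k{r^2A},\quad h=\frac{(1-3\sigma)A}{\sigma k},\quad\Lambda=2A\ln\rho.$$
We may assume $1\le T\le\rho^{A_r-12\sigma A}$. Here $o(1)$ refers to $\min(m,\rho)\to\infty$ with $\sigma$ fixed, uniformly in the other parameters. In particular $h=o(1)$, and
$$Tme^{-\Lambda}\le(e/\rho)^A=o(1).$$

Fix the random seed of the algorithm. We construct a random instance, whose law does not depend on the seed, with $\mathbb E[1-\mathcal{HV}_m^*+\mathcal{HV}(Y_T)]=o(1)$. Averaging over seeds then gives one instance on which the algorithm $\alpha$-fails.

*Hidden points.* Let $\nu_\sigma$ be the law of a subset of $[k]$ that contains each element independently with probability $\sigma$. Write $y(S)=\mathbf 1-h\mathbf 1_S$. The instance will contain $y(S_1^*),\dots,y(S_m^*)$ for independent $S_l^*\sim\nu_\sigma$.

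Let $z$ be uniform in the cube, and let $J$ count its coordinates above $1-h$. Given $z$, each hidden point dominates $z$ independently with probability $(1-\sigma)^J$. Since $kh\to\infty$, we have $J\le(1+\sigma)kh$ with probability $1-o(1)$. In that case
$$m(1-\sigma)^J\ge\exp\Big(A-\frac{(1+\sigma)(1-3\sigma)}{1-\sigma}A\Big)\ge m^\sigma.$$
Thus $z$ is left uncovered with probability at most $o(1)+\exp(-m^\sigma)$, and $\mathbb E\,\mathcal{HV}_m^*=1-o(1)$.

*Thin points.* For $I\subseteq[k]$, let $J_{I,g}(z)=\#\{i\in I:z_i>1-g\}$. Call $y$ *$(I,g)$-thin* if $J_{I,g}(y)\le\rho^{-(1-\sigma)}\#I$. Put $j_0=A_r-10\sigma A>0$.

Given $J_{I,g}(z)=j$, the coordinates counted form a uniform $j$-subset of $I$. A thin point then dominates $z$ with probability at most $\rho^{-(1-\sigma)j}$. So each thin point covers volume at most $\rho^{-(1-\sigma)j_0}$ of the set $\{J_{I,g}\ge j_0\}$, and
$$T\rho^{-(1-\sigma)j_0}\le\rho^{-\sigma A}=o(1).\tag{9}$$

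A binomial variable $J$ with mean $M\ge j_0$ satisfies $\Pr(J\le j_0)\le e^{-(\sqrt M-\sqrt{j_0})^2}$. This follows from Markov's inequality for $t^J$ with $t=\sqrt{j_0/M}$. We have $\sqrt{j_0}\le\sqrt{A_r}-5\sigma\sqrt A$. If $M\ge(1-4\sigma)A$, it follows that $\sqrt M-\sqrt{j_0}\ge\sqrt{\ln r}+\sigma\sqrt A$, and hence
$$\Pr(J<j_0)\le m^{-\sigma^2}/r.\tag{10}$$

*Part (a).* Define the decoy
$$Y^0=\{\mathbf 1-hx:\ x\in[0,1]^k,\ \|x-\sigma\mathbf 1\|_2^2\le\Lambda/2\}.$$
Let $Y$ be the convex hull of $Y^0$ and the hidden points. Ties are broken in favor of $Y^0$, and then lexicographically.

For a point of $Y^0$, at most $\Lambda/(2\sigma^4)=k\ln\rho/(\sigma^4\rho)$ coordinates have $x_i<\sigma-\sigma^2$. For large $\rho$, the point is therefore $([k],g)$-thin with $g=(1-\sigma)\sigma h$. Also $kg\ge(1-4\sigma)A$. By (9) and (10), any $T$ points of $Y^0$ have hypervolume $o(1)$.

Next, let $\mathcal E$ be an event with $\nu_\sigma(\mathcal E)\ge e^{-\Lambda}$, and let $x=\mathbb E[\mathbf 1_S\mid\mathcal E]$. Jensen's inequality and Hoeffding's lemma give, for every vector $u$,
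$$\langle u,x-\sigma\mathbf 1\rangle\le\ln\mathbb E\big[e^{\langle u,\mathbf 1_S-\sigma\mathbf 1\rangle}\mid\mathcal E\big]\le\Lambda+\|u\|_2^2/8.$$
Taking $u=4(x-\sigma\mathbf 1)$ shows that $\mathbb E[y(S)\mid\mathcal E]\in Y^0$.

Run the algorithm on $Y^0$ alone. This fixes its calls without reference to the hidden points. For each call $s$, the set $\{s>\max_{Y^0}s\}$ is convex and disjoint from $Y^0$. By Kakutani's lemma [Kak37], two disjoint convex sets extend to complementary convex sets. So there is a convex set $Z\supseteq\{s>\max_{Y^0}s\}$ whose complement is convex and contains $Y^0$.

We have $\Pr(y(S)\in Z)<e^{-\Lambda}$. Otherwise, the conditional mean of $y(S)$ on this event would lie in both $Z$ and $Y^0$. With probability at least $1-Tme^{-\Lambda}$, no hidden point lies in any of the sets $Z$. Their complements are convex, so all of $Y$ avoids them. The run on $Y$ then coincides with the run on $Y^0$, which proves (a).

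*Part (b).* Put $\Delta=2r\Lambda/\sigma$. For $1\le j\le r+1$, let
$$\sigma_j=\sigma e^{-\sigma(r+1-j)/r},\qquad d_j=(r+1-j)\Delta.$$
The *level-$j$ cluster* with center $S$ is $\{y(S'):\#(S\setminus S')\le d_j\}$. Let $Y$ be the union of the following clusters, with all centers independent:

- for each $j\le r$, one level-$j$ cluster with center $S_j\sim\nu_{\sigma_j}$;
- the $m$ level-$(r+1)$ clusters with centers $S_l^*$.

Ties are broken in favor of the lowest level, and then lexicographically.

Fix a function $s$, and let $M_j(S)$ be its maximum on the level-$j$ cluster with center $S$. We claim that for $j<j'$ and independent $S\sim\nu_{\sigma_j}$, $S'\sim\nu_{\sigma_{j'}}$,
$$\Pr\big(M_j(S)<M_{j'}(S')\big)\le2e^{-\Lambda}.\tag{11}$$

For a threshold $t$, let $\mathcal A=\{M_j<t\}$ and $\mathcal B=\{M_{j'}\ge t\}$. If $\#(a\setminus b)\le\Delta$, then the level-$j$ cluster at $a$ contains the level-$j'$ cluster at $b$. So $\#(a\setminus b)>\Delta$ for all $a\in\mathcal A$ and $b\in\mathcal B$. Let
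$$R=\frac{\sigma_{j'}(1-\sigma_j)}{\sigma_j(1-\sigma_{j'})}\ge e^{\sigma/r}.$$
Comparing one coordinate at a time, such pairs satisfy
$$\nu_{\sigma_j}(a)\nu_{\sigma_{j'}}(b)=R^{-\#(a\setminus b)}\nu_{\sigma_j}(a\cap b)\nu_{\sigma_{j'}}(a\cup b)\le e^{-2\Lambda}\nu_{\sigma_j}(a\cap b)\nu_{\sigma_{j'}}(a\cup b).$$

The four functions theorem [AD78] states that if nonnegative functions on subsets of $[k]$ satisfy $g_1(a)g_2(b)\le g_3(a\cap b)g_4(a\cup b)$ for all $a,b$, then $\sum g_1\sum g_2\le\sum g_3\sum g_4$. It yields $\nu_{\sigma_j}(\mathcal A)\nu_{\sigma_{j'}}(\mathcal B)\le e^{-2\Lambda}$. Choose the largest value $t$ of $M_{j'}$ for which $\nu_{\sigma_{j'}}(\mathcal B)\ge e^{-\Lambda}$. Then both $\Pr(M_j(S)<t)$ and $\Pr(M_{j'}(S')>t)$ are at most $e^{-\Lambda}$. This proves (11).

Consider a simulated run in which the calls of round $j$ are answered using only levels $1,\dots,j$. These calls depend only on $S_1,\dots,S_{j-1}$. So (11) applies to each of them and to each of the at most $2m$ clusters above level $j$. With probability at least $1-4Tme^{-\Lambda}$, the simulated run is the true run.

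Finally, Chebyshev's inequality shows that $\#S_j\ge\sigma k/2$ for all $j\le r$, except with probability $O(r/(\sigma k))=o(1)$. Then $d_j/\#S_j\le8\ln\rho/(\sigma^2\rho)$, so for large $\rho$ every point of the level-$j$ cluster is $(S_j,h)$-thin. Over the joint choice of $S_j$ and $z$, the variable $J_{S_j,h}(z)$ is binomial with mean $k\sigma_jh\ge(1-4\sigma)A$. Summing (10) over the $r$ levels and adding (9), the simulated answers have expected hypervolume $o(1)$. ∎

### Proof of Proposition 13 (Chebyshev-Type Scalarizations)

(a) Let $Y$ consist of $(1-\alpha/k)\mathbf 1$ and all $y\in[0,1]^k$ with $\operatorname{vol}(y)\le2^{-k/2}$. A uniform weight $\lambda$ is proportional to $(|g_1|,\dots,|g_k|)$ for independent standard Gaussians $g_i$. Except with probability $2e^{-c'k}$, some $|g_i|$ is at least $2$, and at least half of them are at most $1$. Then $\lambda/\|\lambda\|_\infty$ belongs to $Y$ and scores strictly higher than $(1-\alpha/k)\mathbf 1$. The answer therefore has volume at most $2^{-k/2}$. Sum the expected volumes of the $T$ answers, taking $c'\le(\ln2)/2$.

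(b) Use the notation $y(S)$ with $\sigma=h=\sqrt{\alpha/(2k)}$. Let $Y^0=\{y(S):\#S\ge k/2\}$ and $Y=Y^0\cup\{y(S^*)\}$, where $S^*\sim\nu_\sigma$. Ties are broken in favor of $Y^0$, and then lexicographically.

Fix a call $s$ of the run on $Y^0$. Suppose some sets $S$ satisfy $s(y(S))>\max_{Y^0}s$, and let $U$ be their union. Since $s$ commutes with coordinatewise minima, $s(y(U))>\max_{Y^0}s$. Hence $\#U<k/2$. The hidden point can win this call only if $S^*\subseteq U$, which has probability at most $e^{-\sigma k/2}$.

Each point of $Y^0$ has volume at most $e^{-hk/2}$. Averaged over $S^*$, we therefore have $\mathbb E\,\mathcal{HV}(Y_T)\le2Te^{-\sqrt{\alpha k/8}}$. On the other hand, $\mathbb E\operatorname{vol}(y(S^*))=(1-\sigma h)^k\ge1-\alpha/2$. So $\operatorname{vol}(y(S^*))\ge1-\alpha$ with probability at least $1/2$. Conditioning on this event gives the required instance. ∎
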